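\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{claimA}{Claim}
\newtheorem{claimB}{Claim}
\numberwithin{equation}{section}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\cO}{\mathcal O}
\newcommand{\cC}{\mathcal C}
\newcommand{\DD}{\mathbb D}
\newcommand{\RR}{\mathbb R}
\newcommand{\be}{\mathbf e}
\newcommand{\sK}{\mathsf K}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\epsilon}
\newcommand{\tu}{\tilde u}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dist}{\operatorname{dist}}

\title{On the Lifetime of the Modified Equation:\\ The Escape Time of Wide Two-Layer PINNs in One Dimension}
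\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Luo and Zhou proposed that a physics-informed neural network (PINN), trained on an elliptic equation with discontinuous coefficients, finds the solution $\tu$ of a modified equation. We determine how long this description remains valid in a model where training can be analyzed. The equation is $-(Au')'=f$ on an interval, where $A$ and $f$ are step functions and $f/A$ is not constant. The network is a sufficiently wide two-layer tanh network in the kernel scaling, initialized antisymmetrically with hidden weights and biases uniform on $[-W,W]$, $W<\pi/2$. It is trained by gradient flow on $n$ fixed, uniformly distributed points.

We prove that the description breaks down at time $\exp(n^{1/2+o(1)})$. At time $\exp(n^\alpha)$, the $H^2$ distance to $\tu$ is of order $n^{-\alpha/2}$ if $0<\alpha<1/2$, while the $L^2$ distance is $\exp(n^{2\alpha-1+o(1)})$ if $1/2<\alpha<1$. The fully trained network has zero empirical risk and norm $e^{(\kappa+o(1))n}$, where $\kappa>0$ is given by a Green potential. For the equation in the main example of Luo and Zhou, the network never returns after escaping, and the least population risk along the whole trajectory is $n^{-1/2+o(1)}$.
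\end{abstract}

\noindent\textbf{Keywords}: PINN, modified equation, implicit bias, early stopping, Runge phenomenon

\noindent\textbf{AMS}: 65N35, 68T07, 41A17, 30C85

\section{Introduction}

A physics-informed neural network (PINN) \cite{RPK} solves a differential equation by minimizing the squared residual at finitely many points. If the coefficient in $-\operatorname{div}(A\nabla u)=f$ jumps across an interface, the points miss the interface, and the singular part of $\nabla A$ never enters the loss. Luo and Zhou \cite{LZ} built a theory of residual minimization (RM) on this observation. They drop the singular part to obtain a \emph{modified equation}. They show that its solution $\tu$ generically differs from $u$, and that a function with small \emph{population} risk is close to $\tu$.

The link between these theorems and training is an assumption, supported by experiments. Hypothesis 3.1 of \cite{LZ} states that the method can find a network arbitrarily close to $\tu$. Remark 3.4 and the opening of Section 5 of \cite{LZ} go further: they treat the empirical risk of the trained network as a proxy for its population risk, and describe the limit of gradient flow as close to $\tu$. We ask how much of this can be made into a theorem.

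Wide networks follow a linear flow governed by the neural tangent kernel \cite{JGH,COB,WYP}. For PINNs, this has been used to study the Gram matrix and the decay of the empirical risk \cite{LY,JW,Lyu}. A small empirical risk does not suffice, however. Doum\`eche, Biau and Boyer \cite{DBB} construct minimizing sequences whose population risk is unbounded, and Langer \cite{Langer} shows that minimizers can be arbitrarily far from the solution. These networks are built by hand, so the results do not say whether training finds them. Andersen and Matsubara \cite{AM} attribute observed failures of PINNs to overfitting. In kernel regression, early stopping is a classical regularizer \cite{YRC}, and interpolation of noisy labels is known to generalize poorly \cite{LZL}. Our data contain no noise.

The closest mathematical precedents concern the Runge phenomenon. A polynomial of degree $k$ bounded at $n$ equispaced points can be as large as $\exp(ck^2/n)$ near the endpoints \cite{CR,Rakh}. Hence every rapidly convergent method based on such samples is ill-conditioned \cite{PTK,APS}. Potential theory describes the divergence of interpolation by Gaussian and other analytic radial basis functions \cite{PD,Platte}, and overparametrized polynomial interpolation is studied in \cite{WW}. The scale $\sqrt n$ and the use of potentials below come from this literature. Ill-conditioning shows only that \emph{some} datum is amplified, and the interpolation results concern only the end of training. We need a lower bound for one given equation at each given time, for a kernel whose eigenfunctions are not explicit.

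We prove such a bound, and a matching upper bound, for wide two-layer tanh networks with bounded uniform initialization and one-dimensional equations with step data. With $n$ fixed sample points, the modified equation describes training up to time $\exp(c\sqrt{n/\log n})$. If $f/A$ has a jump, the network is far from both $\tu$ and $u$ by time $\exp(C\sqrt n\log^2n)$. Thus, in this model, Hypothesis 3.1 of \cite{LZ} holds with early stopping. It cannot be extended beyond time $\exp(n^{1/2+o(1)})$, and it cannot be strengthened to a statement about the limit of training. To our knowledge, the time at which training of a PINN loses a solution it has already approached had not been determined before.

Section~\ref{sec:pre} fixes the model, and Section~\ref{sec:main} describes the results. Section~\ref{sec:growth} proves the key lower bound, which involves no dynamics. Section~\ref{sec:life} applies it to gradient flow. Section~\ref{sec:disc} treats two other algorithms and lists what is left open. The appendices contain classical polynomial inequalities and the passage to finite width.

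\section{Preliminaries}\label{sec:pre}

\subsection{Step coefficients and the modified equation}

Let $\Omega=(-1,1)$ and $I=[-1,1]$. We consider $-(Au')'=f$ in $\Omega$ with $u(\pm1)=0$.

\begin{assumption}[step data]\label{as:data}
The functions $A>0$ and $f\not\equiv0$ are step functions with finitely many jumps.
\end{assumption}

Put $g=-f/A$, and let $J\subset\Omega$ be the set of jump points of $g$. The \textbf{modified solution} of \cite{LZ} is the function $\tu\in H^2(\Omega)$ with $\tu''=g$ and $\tu(\pm1)=0$.

\begin{example}[the two examples of Luo and Zhou]\label{ex}
Let $A=\frac12$ on $(-1,0)$ and $A=1$ on $[0,1)$. In \cite[Section 2.3]{LZ}, $f$ takes the values $0$ and $-2$ on these intervals, so $J=\{0\}$. In \cite[Example 5.5]{LZ}, it takes the values $-1$ and $-2$, so $J=\emptyset$.
\end{example}

\subsection{Residual minimization with a fixed sample}

Let $S=\{x_1<\dots<x_n\}\subset\Omega$ avoid the jumps of $A$ and $f$. For a fixed $\gamma>0$, the \textbf{empirical risk} and the \textbf{population risk} are
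\begin{align*}
R_S(v)&=\frac2n\sum_{i=1}^n(Av''+f)^2(x_i)+\gamma\big(v(-1)^2+v(1)^2\big),\\
\tilde R(v)&=\int_\Omega(Av''+f)^2\,dx+\gamma\big(v(-1)^2+v(1)^2\big).
\end{align*}
The second is comparable to $\|v-\tu\|_{H^2}^2$. Throughout, we write
\[
\ell=\log n,\qquad \Lambda=\sqrt n\,\ell^2,\qquad \eta=n^{-4}.
\]

\begin{assumption}[regular sample]\label{as:sample}
\leavevmode
\begin{enumerate}[(i)]
\item Distinct sample points are at distance at least $n^{-3}$.
\item Every subinterval of $I$ of length $40\ell/n$ contains between $\ell$ and $200\ell$ sample points.
\item $\big|\#\{i:x_i\le x\}-n(x+1)/2\big|\le\sqrt n\,\ell$ for all $x\in I$.
\end{enumerate}
\end{assumption}

Equispaced points satisfy these conditions for large $n$. Independent uniform points satisfy them with probability $1-O(1/n)$. Indeed, (i) follows from a union bound over pairs, (ii) from Chernoff's bound on cells of length about $20\ell/n$, and (iii) from the Dvoretzky--Kiefer--Wolfowitz inequality.

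Define $\cE v\in\RR^{n+2}$ by $(\cE v)_i=\sqrt{2/n}\,A(x_i)v''(x_i)$ and $(\cE v)_\pm=\sqrt\gamma\,v(\pm1)$. The \textbf{residual vector} of $v$ is $\be[v]=\cE(v-\tu)$, so that $R_S(v)=|\be[v]|^2$.

\subsection{Two-layer networks and the kernel flow}

Fix $0<W<\pi/2$ and put $Q=[-W,W]^2$. Consider the network
\[
u_\theta(x)=\frac1{\sqrt{2M}}\sum_{j=1}^{2M}a_j\tanh(w_jx+b_j).
\]
Initially, for $j\le M$, the pairs $(w_j,b_j)$ are independent and uniform on $Q$, $a_j=1$, and $(a_{M+j},w_{M+j},b_{M+j})=(-1,w_j,b_j)$. This is the antisymmetric initialization of \cite{ZXLM}, and it makes the initial output zero. The case $W=1$ is the default law of the hidden parameters in PyTorch for a scalar input. All parameters are trained by $\dot\theta=-\frac12\nabla_\theta R_S(u_\theta)$.

Let $\Phi(x;w,b)=(\tanh s,\ x\tanh's,\ \tanh's)$ with $s=wx+b$, and give $Q$ the uniform probability measure. Let $\cH$ be the Hilbert space of functions $v(x)=\langle\phi,\Phi(x;\cdot)\rangle_{L^2(Q;\RR^3)}$, normed by the least $\|\phi\|_{L^2}$ representing $v$. The adjoint of $\cE:\cH\to\RR^{n+2}$ satisfies
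\begin{equation}\label{eq:adj}
\|\cE^*\be\|_\cH=\|\be\cdot\cE\Phi\|_{L^2(Q;\RR^3)}.
\end{equation}
The \textbf{kernel flow} is
\begin{equation}\label{eq:flow}
\partial_tu_t=-\cE^*\be[u_t],\qquad u_0=0.
\end{equation}

From now on Assumptions~\ref{as:data} and~\ref{as:sample} are in force. Positive constants $c,C$ may change from line to line and depend only on $A,f,\gamma,W$. We always take $n$ larger than such a constant. Lemma~\ref{lem:dual} will show that $\sK=\cE\cE^*$ is positive definite. So $u_\infty=\lim_{t\to\infty}u_t$ exists, and $R_S(u_\infty)=0$.

\begin{proposition}[wide limit]\label{prop:wide}
Fix $S$. Almost surely, for all large $M$, the parameters $\theta(t)$ converge and $R_S(u_{\theta(t)})\to0$ as $t\to\infty$. Moreover, almost surely,
\[
\lim_{M\to\infty}\ \sup_{0\le t\le\infty}\|u_{\theta(t)}-u_t\|_{C^2(I)}=0.
\]
\end{proposition}

This is the usual lazy training argument \cite{COB}, which we give in Appendix~\ref{app:wide}. We state our results for $u_t$. By the proposition, the theorems of Section~\ref{sec:life} and their corollary also hold for $u_{\theta(t)}$, with other constants, once $M$ is large enough for the given sample.

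\section{Main contributions}\label{sec:main}

The results involve three times, with constants fixed in Section~\ref{sec:life}:
\begin{equation}\label{eq:times}
T_1=\exp\big(c_1\sqrt{n/\ell}\big),\qquad T_2=\exp\big(C_2\sqrt n\,\ell^2\big),\qquad T_3=\exp(c_3n/\ell).
\end{equation}

\subsection{Validating the modified equation on a time window}

Theorem~\ref{thm:window} shows that $\|u_t-\tu\|_{H^2}\le C/\sqrt{\log(3+t)}$ for $t\le T_1$, and that this rate is exact when $J\ne\emptyset$. So any fixed accuracy is reached at a time independent of $n$, and it is kept until $T_1$. If $J=\emptyset$, it is kept forever.

\subsection{Locating the escape time}

Our main result is Theorem~\ref{thm:escape}. If $J\neq\emptyset$, then at \emph{every} time $t\in[T_2,T_3]$,
\[
\exp\Big(\frac{c\log^2t}{n\log n}\Big)\le\|u_t\|_{L^2}\le\exp\Big(\frac{C\log^2t\,\log^2n}{n}\Big).
\]
Thus the exponent $1/2$ in $T_1$ is optimal, and at $t=\exp(n^\alpha)$ with $\frac12<\alpha<1$ the error is $\exp(n^{2\alpha-1+o(1)})$. The empirical risk gives no warning, since it keeps decreasing and is already $O(\sqrt{\ell/n})$ at time $T_1$. Among step data, escape occurs if and only if $f/A$ has a jump.

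\subsection{Describing the end of training}

For $J\neq\emptyset$, Theorem~\ref{thm:limit} gives $\|u_\infty\|_{L^2}=e^{(\kappa+o(1))n}$ and identifies $\kappa>0$. Suppose now that $J=\{0\}$, as in the first equation of Example~\ref{ex}. Then $\kappa>0.49$ when $W=1$. Theorem~\ref{thm:noreturn} shows that the flow stays large at all times after $T_3$ as well. Consequently the least population risk along the trajectory is $n^{-1/2+o(1)}$, and no stopping rule can do better (Corollary~\ref{cor:floor}).

\subsection{Connection of the contributions}

Late in training, the gradient is much smaller than the residual. This forces the residual to be almost orthogonal to all bounded analytic functions (Lemma~\ref{lem:dual}). Since the sample is sparse near the endpoints, the Cauchy transform of the residual is then very small there.

On the other hand, Rolle's theorem matches the sign changes of the residual with zeros of $u_t'''$. A positivity argument then shows that the product of $u_t'''$ and the Cauchy transform cannot be small near an endpoint. So $u_t'''$ is large there (Theorem~\ref{thm:growth}). Multiplying a Cauchy transform by a function that has the signs of the measure is a classical device for orthogonal polynomials \cite{ST}. Here we use it with only approximate orthogonality.

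The jump of $g$ keeps the residual from being small (Lemma~\ref{lem:resolution}), which gives the escape theorem. The results on the end of training use, in addition, the concavity of a Green potential.

\section{Growth at the endpoints}\label{sec:growth}

\subsection{Passing to the unit disc}

Put $\varrho=\pi/(2W)>1$ and
\[
\cO=\{z\in\mathbb C:\ |\im z|<\varrho\max(1,|\re z|)\}.
\]
For $(w,b)\in Q$, the poles $(\ii\pi k/2-b)/w$, $k$ odd, of $\tanh(wz+b)$ lie outside $\cO$. Conversely, every point outside $\cO$ is such a pole with $k=1$.

The domain $\cO$ is star-shaped and symmetric in both axes. Let $\varphi:\cO\to\DD$ be the Riemann map with $\varphi(0)=0$ and $\varphi'(0)>0$, and let $\psi=\varphi^{-1}$. Then $E=\varphi(I)=[-\tau,\tau]$ for some $\tau<1$. Put $\tau_1=(1+\tau)/2$.

We call $y_i=\varphi(x_i)$ the \textbf{nodes} and $(y_i,y_{i+1})$ the \textbf{gaps}, and write $Y=\{y_1,\dots,y_n\}$. Each gap is longer than $2\eta$. There is $\Delta=C\ell/n$ such that every subinterval of $E$ of length $\rho\ge\Delta$ contains between $cn\rho$ and $Cn\rho$ nodes. For $v\in\cH$ we write
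\[
h=v''\circ\psi,\qquad \bar g=g\circ\psi,\qquad r_i=h(y_i)-\bar g(y_i).
\]

\begin{lemma}[analytic continuation]\label{lem:cont}
Every $v\in\cH$ is holomorphic in $\cO$, and $|h(y)|+|h'(y)|\le C\|v\|_\cH(1-|y|)^{-C}$ in $\DD$. In particular, the Taylor polynomial of $h$ of degree $k$ is within $C\|v\|_\cH e^{-ck}$ of $h$ on $E$.
\end{lemma}

\begin{proof}
Let $z=\psi(y)$ and $d=\dist(z,\partial\cO)$. Koebe's theorems give $|z|\le C(1-|y|)^{-2}$ and $d\ge c(1-|y|)^2$. If $|w|\le1/(1+|z|)$, then $wz+b$ is at distance at least $1/2$ from the poles of $\tanh$. Otherwise this distance is at least $d/(1+|z|)$. So $|\tanh(wz+b)|\le C(1-|y|)^{-4}$ on $Q$. The entries of $\Phi$ and $\partial_z^2\Phi$ are polynomials in $z$, $w$ and $\tanh(wz+b)$. This gives holomorphy and the bound on $h$. The rest follows from Cauchy's estimates.
\end{proof}

For real $z\in\DD$ let $\beta_z(y)=(y-z)/(1-zy)$. For a finite set $Z\subset E$, define the Blaschke product and its truncated potential by
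\[
B_Z=\prod_{z\in Z}\beta_z,\qquad V_Z=\sum_{z\in Z}\min\Big\{\log\frac1{|\beta_z|},\ 8\ell\Big\}.
\]
Then $|B_Z(y)|\le e^{-V_Z(y)}$, with equality when $\dist(y,Z)\ge\eta$. Let $\mathcal G(x,x')=-\log|\beta_{\varphi(x')}(\varphi(x))|$ be the Green function of $\cO$, and put
\begin{equation}\label{eq:U}
U(x)=\frac12\int_{-1}^1\mathcal G(x,x')\,dx',\qquad x\in I.
\end{equation}

\begin{lemma}[estimates for potentials]\label{lem:pot}
Let $|y|,|y'|\le\tau_1$.
\begin{enumerate}[(i)]
\item If the counting functions of $Z,Z'\subset E$ differ by at most $j$, then $|V_Z(y)-V_{Z'}(y)|\le Cj\ell$.
\item Let $Z=Y$, or let $Z$ consist of at most one point from each gap. If $|y-y'|\le\rho$ and $\rho\ge\Delta$, then $|V_Z(y)-V_Z(y')|\le Cn\rho\ell$.
\item $|V_Y(\varphi(x))-nU(x)|\le C\Lambda$ for $x\in I$.
\item $U(x)+\frac12(1-\varrho^{-2})x^2$ is even and concave on $I$, and $U(0)-U(1)\ge\log2-\frac1{2\varrho^2}$.
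\item If $\#Z\le n$, then $|B_Z'|\le Cn$ on $\overline\DD$, and $|B_Z|\ge c$ on the circle of radius $1-1/n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Pseudohyperbolic discs are Euclidean discs. So the summand of $V_Z(y)$ is a unimodal function of $z\in E$ with values in $[0,8\ell]$. Integration by parts gives (i). With Assumption~\ref{as:sample}(iii) it also gives (iii), since truncation changes \eqref{eq:U} by $O(n^{-8})$.

For (ii), at most $Cns$ points of $Z$ lie within distance $s\ge\Delta$ of $y$. Those within $2\rho$ contribute at most $8\ell$ each. Any other point contributes at most $C\rho/|y-z|$, and we sum over dyadic distances.

For (iv), the Green function of $\cO\cap\{|z|<R\}$ is
\[
-\log|x-x'|+\int\log|x-z|\,d\omega_{x'}(z),
\]
where $\omega_{x'}$ is harmonic measure \cite{Ransford}. For $R>1+\varrho$, the boundary is at distance at least $\varrho$ from $I$, so $|\partial_x^2\log|x-z||\le\varrho^{-2}$. Put $U_0(x)=-\frac12\int_I\log|x-x'|\,dx'$. Letting $R\to\infty$, we find that $U-U_0-x^2/(2\varrho^2)$ is concave. It is even by symmetry. Now use $U_0''=-1/(1-x^2)$ and $U_0(0)-U_0(1)=\log2$.

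Part (v) follows from $|\beta_z'|\le C$ and $1-|\beta_z(y)|^2\le C(1-|y|^2)$, which hold on $\overline\DD$ for $z\in E$.
\end{proof}

Growth will be detected on a small circle just beyond the right endpoint:
\[
y^\circ=\tau+2\eta,\qquad \cC=\{y:|y-y^\circ|=\eta\}.
\]

\begin{lemma}[transfer to the endpoint]\label{lem:transfer}
Let $0<\|v\|_\cH\le N\le e^{n^2}$. Let $Z'\subset E$ be a set of at most $n$ zeros of $h'$, and put $F=h'/B_{Z'}$. Then $|F(y)|\le n^CN$ for $|y|\le\tau_1$. If $|F(\xi)|\ge Ne^{-\Gamma}$ for some $\xi\in E$ and $\Gamma\ge\ell$, then
\[
1+\|v\|_{L^2}\ge Ne^{-C\Gamma\ell}\min_\cC|B_{Z'}|.
\]
\end{lemma}

\begin{proof}
The first statement follows from Lemmas~\ref{lem:cont} and~\ref{lem:pot}(v) and the maximum principle in $|y|\le1-1/n$.

Call this bound $N'$, and write $\max_\cC|F|=N'e^{-s}$. The Green function of $\{|y|<\tau_1\}$ with pole $y^\circ$ is at most $C\ell$ on $\cC$ and at least $c$ on $E$. Comparing it with the subharmonic function $\log|F/N'|$ outside $\cC$ gives $\log|F(\xi)/N'|\le-cs/\ell$. Hence $s\le C\Gamma\ell$, and
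\[
\max_\cC|h'|\ge Ne^{-C\Gamma\ell}\min_\cC|B_{Z'}|.
\]

Since $\cO$ contains the disc of radius $\varrho>1$, a Taylor polynomial $p$ of $v$ of degree at most $Cn^2$ satisfies $|v-p|+|v'''-p'''|\le1$ on a fixed neighborhood of $I$. The set $\psi(\cC)$ lies within $Cn^{-4}$ of $I$. By Appendix~\ref{app:poly}, $|p'''|\le n^C\|p\|_{L^2(I)}$ there. Thus $\max_\cC|h'|\le n^C(1+\|v\|_{L^2})$.
\end{proof}

\subsection{A small gradient forces near-orthogonality}

For a nonzero vector $\be\in\RR^{n+2}$, define
\begin{equation}\label{eq:defs}
\eps=|\be|,\qquad \sigma=\frac{\|\cE^*\be\|_\cH}{|\be|},\qquad \nu_i=\sqrt{\frac2n}\,A(x_i)\be_i,\qquad \hat\nu(y)=\sum_{i=1}^n\frac{\nu_i}{y-y_i}.
\end{equation}
We have $\sigma\le C$ and $\sum|\nu_i|\le C\eps$. If $\be=\be[v]$, then $\nu_i=\frac2nA(x_i)^2r_i$, and $\sigma$ is the ratio of the gradient to the residual.

\begin{lemma}[near-orthogonality]\label{lem:dual}
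We have $\sigma>0$. With $\bar\sigma=\sigma\log^{C}(3+1/\sigma)$, the following hold.
\begin{enumerate}[(i)]
\item $|\be_\pm|\le C\bar\sigma\eps$, and $\big|\sum_i\nu_iq(y_i)\big|\le C\bar\sigma\eps\sup_\DD|q|$ for every $q$ holomorphic near $\overline\DD$.
\item $\sigma\ge e^{-nU(0)-C\Lambda}$, $\bar\sigma\le n^C\sigma$, and $|\nu_i|\le\sigma\eps\, e^{nU(x_i)+C\Lambda}$.
\item $|B_Y\hat\nu|\le n^C\sigma\eps$ on $\overline\DD$.
\end{enumerate}
\end{lemma}

\begin{proof}
Normalize $\eps=1$. Until $\sigma=0$ is excluded, read $\bar\sigma$ as $0$ in that case.

\begin{claimA}
We have $|\be_\pm|\le C\bar\sigma$, and $P_0(w,b)=\sum_i\nu_i\tanh''(wx_i+b)$ satisfies $\|P_0\|_{C^2(Q)}\le C\bar\sigma$.
\end{claimA}

The first component of $\be\cdot\cE\Phi$ is
\[
P(w,b)=w^2P_0(w,b)+\sqrt\gamma\sum_\pm\be_\pm\tanh(b\pm w).
\]
By \eqref{eq:adj}, $\|P\|_{L^2(Q)}\le\sigma$. Also, $P$ is holomorphic and bounded by $C$ on a fixed complex neighborhood of $Q$. So its tensor Chebyshev truncation of degree $k$ approximates it within $Ce^{-ck}$ in $C^4(Q)$. The inequalities of Markov and Nikolskii, in each variable, give $\|P\|_{C^4(Q)}\le Ck^C(\sigma+e^{-ck})$. Choosing $k$ of order $\log(3+1/\sigma)$, we get $\|P\|_{C^4(Q)}\le C\bar\sigma$.

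The identities $\partial_bP(0,0)=\sqrt\gamma(\be_++\be_-)$ and $\partial_wP(0,0)=\sqrt\gamma(\be_+-\be_-)$ now bound $\be_\pm$. Hence $\|w^2P_0\|_{C^4(Q)}\le C\bar\sigma$, and Taylor's formula in $w$ proves the claim.

\begin{claimA}
Let $G_j(\omega)=\sum_i\nu_i(1-\omega x_i)^{-j}$ and $\Pi=\{w/(\ii\pi/2-b):(w,b)\in Q\}$. Then $|G_1|+|G_1'|\le C\bar\sigma$ on $\Pi$.
\end{claimA}

Put $X(w,b)=\sum_i\nu_i(wx_i+b-\ii\pi/2)^{-3}$. The partial fraction expansion of $\tanh$ gives
\[
P_0(w,b)=4\sum_{k=1,3,5,\dots}k^{-3}\re X(w/k,b/k).
\]
Since $\sum_{k\ge3}k^{-3}<\frac12$ and $Q/k\subset Q$, the terms with $k\ge3$ can be absorbed. So $\|\re X\|_{C^2(Q)}\le C\bar\sigma$. By homogeneity, $w\partial_wX+(b-\ii\pi/2)\partial_bX=-3X$. The real part of this identity reads
\[
\frac\pi2\im\partial_bX=-(3+w\partial_w+b\partial_b)\re X.
\]
Thus $\|\partial_bX\|_{C^1(Q)}\le C\bar\sigma$. Now $\partial_bX=-3(b-\ii\pi/2)^{-4}G_4\big(w/(\ii\pi/2-b)\big)$, so $|G_4|+|G_4'|\le C\bar\sigma$ on $\Pi$. The set $\Pi\subset\DD$ is star-shaped, and comparison of power series gives $G_1(\omega)=3\int_0^1(1-s)^2G_4(s\omega)\,ds$. The claim follows.

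\medskip
If $z\in\partial\cO$, then $1/z\in\Pi$. Therefore
\[
H(z):=\sum_i\frac{\nu_i}{z-x_i}-\frac{G_1(0)}z=\frac{G_1(1/z)-G_1(0)}z
\]
satisfies $|H(z)|\le C\bar\sigma|z|^{-2}$ on $\partial\cO$. The function $q\circ\varphi$ is bounded and is continuous up to the polygonal boundary $\partial\cO$. Since $H=O(|z|^{-2})$ at infinity, the residue theorem gives
\[
\sum_i\nu_iq(y_i)=G_1(0)q(0)+\frac1{2\pi\ii}\int_{\partial\cO}q(\varphi(z))H(z)\,dz.
\]
This proves (i).

Taking $q=B_{Y\setminus\{y_i\}}$ and using Lemma~\ref{lem:pot}(iii), we obtain $|\nu_i|\le\bar\sigma e^{nU(x_i)+C\Lambda}$. As $U\le U(0)$ and $|\be|=1$, it follows that $\bar\sigma\ge e^{-nU(0)-C\Lambda}$. In particular $\sigma>0$. Since $\bar\sigma\le C\sqrt\sigma$, we get $\log(1/\sigma)\le Cn$, and hence $\bar\sigma\le n^C\sigma$. This proves (ii).

For (iii), write
\[
B_Y(y)\hat\nu(y)=\sum_i\nu_i\,\frac{B_Y(y)-B_Y(y_i)}{y-y_i}.
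\]
Apply (i) to the difference quotient, which is bounded by $Cn$ by Lemma~\ref{lem:pot}(v).
\end{proof}

\subsection{The growth theorem}

\begin{theorem}[growth of nearly stationary functions]\label{thm:growth}
Let $v\in\cH$ have $\be=\be[v]\ne0$, and use the notation \eqref{eq:defs}. Suppose that
\begin{equation}\label{eq:stationary}
m:=\log(1/\sigma)\ge\Lambda,\qquad \|v\|_\cH\le n/\sigma.
\end{equation}
Suppose also that there are $\Gamma\ge\ell^2$, a node $y_*$ with residual $r_*$, and a point $\xi\in E$ such that
\begin{equation}\label{eq:anchor}
|r_*|\ge\eps e^{-\Gamma},\qquad |h'(\xi)|\ge e^{-\Gamma},\qquad |y_*-\xi|\le\frac\Gamma{n\ell}.
\end{equation}
Then
\[
\log(1+\|v\|_{L^2})\ge\frac{cm^2}{n\ell}-C\Gamma\ell.
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:dual}(ii), $m\le Cn$.

Split the nodes with $r_i\ne0$ into maximal runs of equal sign. Let $p_0<\dots<p_s$ be the last nodes of these runs. For $1\le j\le s$, let $z_j$ be the midpoint of the gap that begins at $p_{j-1}$. Put $Z=\{z_1,\dots,z_s\}$, and choose the sign of $B=\pm B_Z$ so that
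\begin{equation}\label{eq:sign}
\nu_iB(y_i)\ge0\quad\text{for all }i.
\end{equation}

Suppose that $1\le j<s$ and that $\bar g$ has no jump in $(p_{j-1},p_{j+1})$. The residuals at $p_{j-1},p_j,p_{j+1}$ alternate in sign. By the mean value theorem, $h'$ takes opposite signs at points $\xi_j\in(p_{j-1},p_j)$ and $\xi_{j+1}\in(p_j,p_{j+1})$, each of which we choose once and for all. So $h'$ has a zero in $(\xi_j,\xi_{j+1})$. Let $Z'$ consist of one such zero for each of these $j$. These zeros are distinct. Each point of $E$ lies in at most two intervals $(p_{j-1},p_{j+1})$, so the counting functions of $Z$ and $Z'$ differ by at most $2\#J+3$. Put $F=h'/B_{Z'}$.

\begin{claimB}
We have $|F(\xi)|\ge e^{-C\Gamma}/\sigma$ and $\sum_i\nu_iB(y_i)\ge\sigma\eps e^{-C\Gamma}$.
\end{claimB}

By \eqref{eq:sign}, \eqref{eq:anchor} and Lemma~\ref{lem:dual},
\begin{equation}\label{eq:test}
\frac cn\,\eps e^{-\Gamma}|B(y_*)|\le\sum_i\nu_iB(y_i)\le n^C\sigma\eps.
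\end{equation}
Thus $|B(y_*)|\le\sigma e^{C\Gamma}$. Lemma~\ref{lem:transfer} gives $|F(\xi)|\le n^C/\sigma$. On the other hand, $\dist(y_*,Z)\ge\eta$, so Lemma~\ref{lem:pot}(i) and (ii) give
\[
e^{-\Gamma}\le|h'(\xi)|\le|F(\xi)|e^{-V_{Z'}(\xi)}\le e^{C\Gamma}|F(\xi)|\,|B(y_*)|.
\]
Hence both upper bounds are attained up to a factor $e^{C\Gamma}$. With the first inequality in \eqref{eq:test}, this proves the claim.

\begin{claimB}
We have $\max_\cC|B\hat\nu|\ge\sigma\eps e^{-C\Gamma\ell}$.
\end{claimB}

For a positive integer $L$, the residue theorem gives
\[
\sum_i\frac{\nu_iB(y_i)}{\beta_{y^\circ}(y_i)^{2L}}
=\frac1{2\pi\ii}\oint_{\partial\DD}\frac{B\hat\nu}{\beta_{y^\circ}^{2L}}\,dy-\frac1{2\pi\ii}\oint_\cC\frac{B\hat\nu}{\beta_{y^\circ}^{2L}}\,dy.
\]
All terms on the left are nonnegative, and $|\beta_{y^\circ}|\le\vartheta$ on $E$ for a constant $\vartheta<1$. On $\partial\DD$ the integrand has modulus $|B_Y\hat\nu|\le n^C\sigma\eps$. On $\cC$ we have $|\beta_{y^\circ}|\ge\eta/2$. So Claim 1 yields
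\[
\vartheta^{-2L}\sigma\eps e^{-C\Gamma}\le n^C\sigma\eps+(2/\eta)^{2L}\max_\cC|B\hat\nu|.
\]
Choose $L\le C\Gamma$ so that the left side is at least twice the first term on the right. The claim follows.

\begin{claimB}
We have $\max_\cC|\hat\nu|\le\eps\exp\big(-cm^2/(n\ell)\big)$.
\end{claimB}

Let $\delta=(c'm/(n\ell))^2$, where $c'$ is a small constant. Since $\Lambda\le m\le Cn$, we have $\Delta\le\delta\le C/\ell^2$ for large $n$. The number $j$ of nodes in $(\tau-\delta,\tau]$ is at most $Cn\delta=o(m)$. Let $\mathcal T$ be the Chebyshev polynomial of degree $k=\lfloor c''m\rfloor$ for $[-\tau,\tau-\delta]$, with maximum $1$ on that interval. Put
\[
p(y)=\mathcal T(y)\prod_{y_i>\tau-\delta}(y-y_i).
\]
On $\overline\DD$ we have $|p'|\le C^{k+j}\le e^{m/2}$, if $c''$ is a small constant independent of $c'$. For $y\in\cC$, write
\[
p(y)\hat\nu(y)=\sum_{y_i\le\tau-\delta}\frac{\nu_ip(y_i)}{y-y_i}+\sum_i\nu_i\,\frac{p(y)-p(y_i)}{y-y_i}.
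\]
The first sum is at most $C\eps2^j/\eta$ in modulus. By Lemma~\ref{lem:dual}, the second is at most $n^C\sigma\eps e^{m/2}\le\eps$. Since $\re y\ge\tau$ and the zeros of $\mathcal T$ are real and less than $\tau$,
\[
|p(y)|\ge\eta^j\,\mathcal T(\tau)\ge\tfrac12\eta^je^{ck\sqrt\delta}.
\]
Therefore
\[
\log\frac{|\hat\nu(y)|}\eps\le Cn\delta\ell-cm\sqrt\delta=\big(Cc'^2-cc'\big)\frac{m^2}{n\ell},
\]
with $c,C$ independent of $c'$. Choosing $c'$ small proves the claim.

\medskip
Claims 2 and 3 give $\max_\cC|B|\ge\sigma\exp\big(cm^2/(n\ell)-C\Gamma\ell\big)$. By Lemma~\ref{lem:pot}(i) and (ii), $\min_\cC|B_{Z'}|\ge e^{-C\ell^2}\max_\cC|B|$. By Claim 1, we may apply Lemma~\ref{lem:transfer} with $N=n/\sigma$ and with $C\Gamma$ in place of $\Gamma$. This proves the theorem.
\end{proof}

Condition \eqref{eq:anchor} holds with a small $\Gamma$ unless the residual is very small.

\begin{lemma}[a large residual next to a large slope]\label{lem:anchor}
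Suppose that $\be[v]\neq0$ and $\log(1/\sigma)\ge\Lambda$. Then $\max_i|r_i|\ge c\eps$, and \eqref{eq:anchor} holds with $\Gamma=C\ell^2+\log^+(1/\eps)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:dual}(i), $\be_\pm=o(\eps)$. So $\bar r=\max|r_i|\ge c\eps$. Say $r_{i_0}=\bar r$, the other sign being symmetric. Let $E'$ be the maximal interval containing $y_{i_0}$ on which $\bar g$ is constant.

Some node in $E'$ has $r_i<\bar r/2$. Otherwise, take a polynomial $q\ge0$ on $E$ that is at least $1$ on the middle third of $E'$ and is below a small constant on $E\setminus E'$. It can be chosen independently of $n$. The middle third contains at least $cn$ nodes, so $\sum\nu_iq(y_i)\ge c\bar r$. This contradicts Lemma~\ref{lem:dual}(i).

Move from $y_{i_0}$ towards such a node, and stop when the residual first falls below $\bar r/2$. One of these steps starts at a node $y_*$ with $r_*\ge\bar r/2$ and lowers the residual by at least $\bar r/(2n)$. The mean value theorem gives a point $\xi$ in that gap with $|h'(\xi)|\ge\bar r/(4n)$ and $|y_*-\xi|\le\Delta$.
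\end{proof}

\section{Lifetime of the modified equation}\label{sec:life}

\subsection{\emph{A priori} estimates}

Write $\be(t)=\be[u_t]$ and $h_t=u_t''\circ\psi$. Let $\eps_t,\sigma_t$ be the quantities \eqref{eq:defs} for $\be(t)$. Note that $0<\eps_0\le C$.

\begin{lemma}[estimates along the flow]\label{lem:flow}
For $0<t<\infty$,
\begin{equation}\label{eq:three}
\|u_t\|_\cH\le\eps_0\sqrt t,\qquad \sigma_t\eps_t\le\frac{\eps_0}{\sqrt t},\qquad \eps_t^2\le\be(0)\cdot\be(t).
\end{equation}
Moreover, $\eps_t$ and $\sigma_t$ are nonincreasing, $\|u_t\|_\cH$ is nondecreasing, and $\|u_t\|_\cH\le\eps_0/\sigma_t$.
\end{lemma}

\begin{proof}
We have $\be(t)=e^{-t\sK}\be(0)$ and $u_t=-\cE^*\sK^{-1}(1-e^{-t\sK})\be(0)$. Diagonalizing $\sK$ gives \eqref{eq:three} and the monotonicity of $\eps_t$ and $\|u_t\|_\cH$. The number $\sigma_t^2$ is the mean of the eigenvalues of $\sK$, weighted by the squared coordinates of $\be(t)$. Its derivative is $-2$ times their variance. Finally, $\dot\eps_s=-\sigma_s^2\eps_s$. So $\|\partial_su_s\|_\cH=-\dot\eps_s/\sigma_s\le-\dot\eps_s/\sigma_t$ for $s\le t$, and we integrate.
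\end{proof}

\begin{lemma}[polynomials and step functions]\label{lem:poly}
Let $k\ge1$.
\begin{enumerate}[(i)]
\item If $k^2\Delta\le c$ and $\deg p\le k$, then $\frac1n\sum_i(p-\bar g)^2(y_i)$ is comparable to $\|p-\bar g\|_{L^2(E)}^2$.
\item The best $L^2(E)$ approximation $g_k$ of degree $k$ to $\bar g$ satisfies $\|\bar g-g_k\|_{L^2(E)}\le Ck^{-1/2}$. If $J\ne\emptyset$, then also $\|\bar g-g_k\|_{L^2(E)}\ge ck^{-1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) On each maximal interval where $\bar g$ is constant, $q=p-\bar g$ is a polynomial. Divide that interval into cells of length between $\Delta$ and $2\Delta$. Each cell contains of order $n\Delta$ nodes, and the squared oscillation of $q$ on it is at most $2\Delta\int_{\rm cell}q'^2$. So each of the two quantities is at most $C$ times the other plus $C\Delta^2\|q'\|_{L^2}^2$. By Markov's inequality, the last term is at most $C\Delta^2k^4\|q\|_{L^2}^2$ and can be absorbed.

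(ii) Rescale $E$ to $I$. For the Legendre polynomials and a fixed interior point $\xi$,
\[
\int_\xi^1P_j=\frac{P_{j-1}(\xi)-P_{j+1}(\xi)}{2j+1}=O(j^{-3/2}).
\]
So the orthonormal Legendre coefficients of $\bar g$ are $O(1/j)$. This gives the upper bound, and also $\int(1-y^2)g_k'^2\le Ck$. Compare $\bar g$ with its translate by a small $s$ on a fixed interval around a jump. We find $c\sqrt s\le2\|\bar g-g_k\|_{L^2}+Cs\sqrt k$. Take $s$ to be a small multiple of $1/k$.
\end{proof}

\subsection{The modified solution is approached}

\begin{theorem}[validity of the modified equation]\label{thm:window}
There is $c_1>0$ such that the following hold, with $T_1$ as in \eqref{eq:times}.
\begin{enumerate}[(i)]
\item $\sqrt{R_S(u_t)}+\|u_t-\tu\|_{H^2}\le C/\sqrt{\log(3+t)}$ for $0\le t\le T_1$.
\item If $J\ne\emptyset$, then $\|u_t-\tu\|_{H^2}\ge c/\sqrt{\log(3+t)}$ for $0\le t\le e^n$.
\item If $J=\emptyset$, then $\|u_t-\tu\|_{H^2}\le C(\ell/n)^{1/4}$ for $T_1\le t\le\infty$.
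\end{enumerate}
\end{theorem}

\begin{proof}
(i) For $t\le3$ use $\|u_t\|_\cH\le C$. Let $t\ge3$. If $\sigma_t\ge t^{-1/4}$, then $\eps_t\le Ct^{-1/4}$ by \eqref{eq:three}. Otherwise $\bar\sigma_t\le Ct^{-1/8}$. In that case, whenever $k^2\Delta\le c$, we obtain from \eqref{eq:three} and Lemmas~\ref{lem:dual} and~\ref{lem:poly} that
\[
\eps_t^2\le-\sum_i\nu_i\bar g(y_i)=\sum_i\nu_i(g_k-\bar g)(y_i)-\sum_i\nu_ig_k(y_i)\le C\eps_t\big(k^{-1/2}+C^kt^{-1/8}\big).
\]
Take $k=\lceil c\log t\rceil$ with $c$ small. In both cases $\eps_t\le C/\sqrt{\log t}$.

By Lemma~\ref{lem:cont} and \eqref{eq:three}, $h_t$ is within $1/t$ on $E$ of a polynomial of degree at most $C\log t$. If $c_1$ is small, Lemma~\ref{lem:poly}(i) applies to this degree and to the one above. Hence $\|h_t-\bar g\|_{L^2(E)}\le C(\eps_t+1/t)$. Since $|u_t(\pm1)|\le C\eps_t$, part (i) follows.

(ii) By Lemmas~\ref{lem:cont} and~\ref{lem:poly}(ii), $\|h_t-\bar g\|_{L^2(E)}\ge ck^{-1/2}-C\sqrt t\,e^{-ck}$ for every $k$. Take $k$ to be a large multiple of $\log(3+t)$.

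(iii) We have $u_\infty=\cE^*\mathbf a$ with $\mathbf a=-\sK^{-1}\be(0)$. Apply \eqref{eq:defs} to the vector $\mathbf a$. For any $J$, this gives
\begin{equation}\label{eq:limitnorm}
\sigma\eps=\|u_\infty\|_\cH,\qquad \|u_\infty\|_\cH^2=\mathbf a\cdot\cE u_\infty=\sum_i\nu_i\bar g(y_i).
\end{equation}
If $\bar g$ is constant, Lemma~\ref{lem:dual} yields $\|u_t\|_\cH\le\|u_\infty\|_\cH\le n^C$. So $h_t$ is within $1/n$ of a polynomial of degree at most $C\ell$. As in (i), $\|u_t-\tu\|_{H^2}\le C(\eps_t+1/n)$, and $\eps_t\le\eps_{T_1}$.
\end{proof}

\subsection{Escape occurs}

\begin{lemma}[a jump keeps the residual large]\label{lem:resolution}
Let $J\neq\emptyset$. If $\|v\|_\cH\le e^\mu$ with $1\le\mu\le cn/\ell$, then $\max_i|r_i|\ge c$.
\end{lemma}

\begin{proof}
Let $\bar g$ have a jump of size $4d$ at $\xi$, and suppose that all $|r_i|<d$. By Lemma~\ref{lem:cont}, a polynomial $p$ of degree at most $C\mu$ satisfies $|h-p|\le d/2$ and $|p|\le Ce^\mu$ on $E$. It is bounded by $C$ at the nodes. Its values at the two nodes adjacent to $\xi$ differ by at least $d$.

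Put $\rho=(\tau-|\xi|)/3$ and $\chi(y)=(1-(y-\xi)^2/4)^k$. Choose $k\le C\mu$ so that $|p\chi|\le1$ at all points of $E$ with $|y-\xi|\ge\rho$. Let $s=\max_E|p\chi|$. By Bernstein's inequality, $|(p\chi)'|\le C\mu s$ for $|y-\xi|\le2\rho$. Every point of $E$ is within $\Delta$ of a node, so $s\le C+C\mu\Delta s$. Since $\mu\Delta$ is small, $s\le C$.

At the two nodes adjacent to $\xi$ we have $\chi\ge1-k\Delta^2$. So the values of $p$ there differ by at most $C\mu\Delta<d$, a contradiction.
\end{proof}

\begin{theorem}[escape from the modified solution]\label{thm:escape}
Let $J\ne\emptyset$. There are $C_2,c_3>0$ such that, with $T_2,T_3$ as in \eqref{eq:times}, every $t\in[T_2,T_3]$ satisfies
\[
\frac{c\log^2t}{n\ell}\le\log\|u_t\|_{L^2}\le\frac{C\ell^2\log^2t}n.
\]
\end{theorem}

\begin{proof}
\emph{Lower bound.} If $c_3$ is small, Lemma~\ref{lem:resolution} applies with $\mu=\log t$ and gives $\eps_t\ge c/\sqrt n$. By \eqref{eq:three}, $\sigma_t\le C\sqrt{n/t}$. For $C_2\ge3$ we conclude that
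\begin{equation}\label{eq:m}
\log(1/\sigma_t)\ge\tfrac13\log t\ge\Lambda,\qquad \|u_t\|_\cH\,\sigma_t\le C\sqrt n\le n.
\end{equation}
So \eqref{eq:stationary} holds. By Lemma~\ref{lem:anchor}, condition \eqref{eq:anchor} holds with $\Gamma=C\ell^2$. Theorem~\ref{thm:growth} gives
\[
\log(1+\|u_t\|_{L^2})\ge\frac{c\log^2t}{n\ell}-C\ell^3.
\]
The first term is at least $cC_2^2\ell^3$, so it dominates when $C_2$ is large.

\emph{Upper bound.} We prove a variant of the Coppersmith--Rivlin inequality \cite{CR} for our nodes. Let $p$ be a polynomial of degree at most $k=\lceil C\log t\rceil$ within $1$ of $h_t$ on $E$. Since $\eps_t\le\eps_0$, we have $|p(y_i)|\le C\sqrt n$. Let $s=\max_E|p|$ be attained at $y$. Put $j=\lceil C'k^2\Delta\rceil$, where $C'$ is a large constant. After decreasing $c_3$ we have $j\Delta\le\tau$, so there are $j$ nodes within $j\Delta$ of $y$.

Interpolate $p$ at these nodes. Bound $p^{(j)}/j!$ in the remainder by Cauchy's estimate with radius $3j\Delta$ and the Bernstein--Walsh inequality. This gives
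\[
s\le C\sqrt n\,j\,(2/\eta)^j+s\,e^{Ck\sqrt{j\Delta}}\,3^{-j}.
\]
Since $k\sqrt{j\Delta}\le j/\sqrt{C'}$, the last term is at most $s/2$. Thus $\log s\le Cj\ell\le C\ell^2\log^2t/n$. Finally, $|u_t(\pm1)|\le C$, so $\|u_t\|_{L^2}\le C(1+s)$.
\end{proof}

\subsection{The limit is exponentially large}

\begin{theorem}[growth rate of the fully trained network]\label{thm:limit}
Let $J\ne\emptyset$, $U_*=\max_JU$ and $\kappa=U_*-U(1)$, with $U$ as in \eqref{eq:U}. Then $\kappa>0$ and
\[
\big|\log\|u_\infty\|_{L^2}-\kappa n\big|\le C\sqrt n\,\ell^3.
\]
If $0\in J$ and $W=1$, then $\kappa\ge\log2-2/\pi^2>0.49$.
\end{theorem}

\begin{proof}
The statements on $\kappa$ follow from Lemma~\ref{lem:pot}(iv). Put $N=\|u_\infty\|_\cH$, and let $\nu$ be as in \eqref{eq:limitnorm}. Then $N^2$ is a linear combination, with fixed coefficients, of $\sum_i\nu_i$ and of the sums $\sum_{y_i>\zeta}\nu_i$. Here $\zeta$ runs over the midpoints of the gaps that contain a jump.

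The first sum is at most $n^CN$ in modulus. Each of the others equals $\frac1{2\pi\ii}\oint\hat\nu$ over the boundary of $\DD\cap\{\re y>\zeta\}$. For $z\in E$ and real $s$,
\[
|\beta_z(\zeta+\ii s)|^2=\frac{(\zeta-z)^2+s^2}{(1-z\zeta)^2+z^2s^2}\ge|\beta_z(\zeta)|^2.
\]
So $|B_Y|\ge|B_Y(\zeta)|\ge e^{-nU_*-C\Lambda}$ on this contour, by Lemma~\ref{lem:pot}(ii) and (iii). Lemma~\ref{lem:dual}(iii) now gives $N^2\le Ne^{nU_*+C\Lambda}$.

Since $h_\infty$ interpolates $\bar g$, its derivative vanishes somewhere in each gap without a jump. Let $Z'$ contain one zero from each such gap, and put $F=h_\infty'/B_{Z'}$. By Lemma~\ref{lem:pot}(i), $|V_{Z'}-V_Y|\le C\ell$. In the gap containing a jump where $U=U_*$, there is a point $\xi$ with $|h_\infty'(\xi)|\ge c$. So $|F(\xi)|\ge e^{nU_*-C\Lambda}$. As $|F(\xi)|\le n^CN$, we obtain
\begin{equation}\label{eq:N}
|\log N-nU_*|\le C\Lambda,\qquad |F(\xi)|\ge Ne^{-C\Lambda}.
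\end{equation}

On $\cC$ we have $|B_{Z'}|\ge e^{-nU(1)-C\Lambda}$. Lemma~\ref{lem:transfer} therefore gives $1+\|u_\infty\|_{L^2}\ge e^{\kappa n-C\Lambda\ell}$. Conversely, $U\ge U(1)$ on $I$, so $|h_\infty'|\le n^CNe^{-V_{Z'}}\le e^{\kappa n+C\Lambda}$ on $E$. The upper bound follows, because $h_\infty$ is bounded at the nodes and $u_\infty(\pm1)=0$.
\end{proof}

\subsection{Escape is permanent for a central interface}

\begin{theorem}[no return]\label{thm:noreturn}
If $J=\{0\}$, then $\|u_t\|_{L^2}\ge\exp(cn/\ell^3)$ for all $T_3\le t\le\infty$.
\end{theorem}

\begin{proof}
By continuity we may take $t<\infty$. Apply \eqref{eq:m} at time $T_3$ and use Lemma~\ref{lem:flow}. We get $\log(1/\sigma_t)\ge cn/\ell$ and $\|u_t\|_\cH\le\eps_0/\sigma_t$. By Theorem~\ref{thm:growth}, it suffices to verify \eqref{eq:anchor} with $\Gamma=Cn^{3/4}\ell^2$. If $\eps_t\ge\exp(-n^{3/4})$, this follows from Lemma~\ref{lem:anchor}.

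Suppose that $\eps_t<\exp(-n^{3/4})$. Lemma~\ref{lem:dual}(ii) bounds the least eigenvalue of $\sK$ from below. Together with \eqref{eq:N}, it gives
\[
\|u_\infty-u_t\|_\cH=|\sK^{-1/2}\be(t)|\le\eps_te^{nU(0)+C\Lambda}\le\tfrac12\|u_\infty\|_\cH.
\]
Hence $\sigma_t\le\eps_0/\|u_t\|_\cH\le e^{-nU(0)+C\Lambda}$. By Lemmas~\ref{lem:dual}(ii) and~\ref{lem:pot}(iv),
\[
|r_i|\le\eps_t\exp(-cnx_i^2+C\Lambda)\quad\text{for all }i.
\]
By Lemma~\ref{lem:anchor}, some node $y_*$ has $|r_*|\ge c\eps_t$. It must therefore satisfy $|y_*|\le Cn^{-1/4}\ell$. All residuals are $o(1)$, so the gap containing $0$ has a point $\xi$ with $|h_t'(\xi)|\ge c$. This proves \eqref{eq:anchor}.
\end{proof}

\begin{corollary}[best accuracy along the trajectory]\label{cor:floor}
If $J=\{0\}$, then
\[
\frac c{\sqrt n\,\log^2n}\le\inf_{0\le t\le\infty}\tilde R(u_t)\le C\sqrt{\frac{\log n}n}.
\]
\end{corollary}

\begin{proof}
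For the upper bound take $t=T_1$ in Theorem~\ref{thm:window}(i). For the lower bound use Theorem~\ref{thm:window}(ii) when $t\le T_2$, and Theorems~\ref{thm:escape} and~\ref{thm:noreturn} afterwards.
\end{proof}

\section{Discussion: extension to other algorithms}\label{sec:disc}

Theorem~\ref{thm:growth} does not ask how $v$ was computed. So the same threshold appears for two other ways of minimizing $R_S$ in $\cH$.

\begin{proposition}[gradient descent and ridge regularization]
Let $J\ne\emptyset$ and $t>0$. Theorem~\ref{thm:window}(i), (ii) and Theorem~\ref{thm:escape} remain true if $u_t$ is replaced by either of the following:
\begin{enumerate}[(i)]
\item the minimizer of $R_S(v)+\|v\|_\cH^2/t$ over $\cH$;
\item the $j$-th explicit Euler iterate of \eqref{eq:flow} with step $s\le1/\|\sK\|$, where $t=js$.
\end{enumerate}
\end{proposition}

\begin{proof}
The function is $-\cE^*\sK^{-1}(1-\phi(\sK))\be(0)$, and its residual vector is $\phi(\sK)\be(0)$. Here $\phi(\lambda)=(1+t\lambda)^{-1}$ in the first case and $\phi(\lambda)=(1-s\lambda)^j$ in the second. On the spectrum of $\sK$, both satisfy $0\le\phi\le1$, $1-\phi\le\sqrt{t\lambda}$ and $\sqrt{t\lambda}\,\phi\le1$. This gives \eqref{eq:three}, which is the only property of the flow used in those proofs.
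\end{proof}

Our results contradict neither the theorems of \cite{LZ}, which concern the population risk, nor its experiments, which use a deep network and Adam for a finite time. They are asymptotic in $n$, and we have not quantified the width required in Proposition~\ref{prop:wide}. We do not treat Gaussian initialization, deep networks, resampling during training, or higher dimensions. Two gaps remain within our model. The numbers $\log T_1$ and $\log T_2$ differ by a factor of order $\log^{5/2}n$. Also, when $g$ has a jump away from $0$, the lower bounds cover $[T_2,T_3]$ and the limit $t\to\infty$, but not all times in between.

\appendix
\section{Polynomial inequalities in the literature}\label{app:poly}

Let $p$ be a polynomial of degree at most $k$, where $k\ge1$, and take norms on a fixed compact interval $I'$. We use the following classical facts \cite{BE,Ransford}.
\begin{enumerate}[(i)]
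\item (Markov) $\|p'\|_{L^r}\le Ck^2\|p\|_{L^r}$ for $r=2$ and $r=\infty$.
\item (Nikolskii) $\|p\|_{L^\infty}\le Ck\|p\|_{L^2}$.
\item (Bernstein) $|p'|\le Ck\|p\|_{L^\infty}$ on a fixed compact subset of the interior of $I'$.
\item (Bernstein--Walsh) $|p(z)|\le e^{Ck\sqrt s}\|p\|_{L^\infty}$ if $z\in\mathbb C$ and $\dist(z,I')\le s$.
\item The Chebyshev polynomial of degree $k$ for $I'$, with maximum $1$ on $I'$, is at least $\frac12e^{ck\sqrt s}$ at distance $s\le1$ to the right of $I'$.
\end{enumerate}

\section{Proof of Proposition~\ref{prop:wide}}\label{app:wide}

Here constants may depend on $S$. Let $D(\theta):\RR^{6M}\to C^2(I)$ be the derivative of $\theta\mapsto u_\theta$. Put $\Theta(\theta)=D(\theta)(\cE D(\theta))^{\mathsf T}$, which maps $\RR^{n+2}$ to $C^2(I)$. Along training, $\be=\be[u_\theta]$ satisfies
\[
\partial_tu_\theta=-\Theta(\theta)\be,\qquad \dot\be=-\cE\Theta(\theta)\be,\qquad |\dot\theta|^2=\be\cdot\cE\Theta(\theta)\be.
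\]
By the strong law of large numbers in $C^2(I)$, $\Theta(\theta(0))\to\cE^*$ almost surely.

Fix $\rho>0$. On the ball $|\theta-\theta(0)|\le\rho$, each parameter is bounded. The second derivative of $u_\theta$ in $\theta$ is block diagonal, with blocks of size $O(M^{-1/2})$. So $\|D(\theta)\|\le C_\rho$ and $\|D(\theta)-D(\theta(0))\|\le C_\rho M^{-1/2}$. Thus $\Theta\to\cE^*$ uniformly on the ball.

Let $\lambda>0$ be the least eigenvalue of $\sK$, and take $\rho=1+2\eps_0(\|\sK\|+1)^{1/2}/\lambda$. For large $M$, as long as $\theta$ stays in the ball, we have $|\be|\le\eps_0e^{-\lambda t/2}$ and $|\dot\theta|\le(\|\sK\|+1)^{1/2}|\be|$. The path therefore has length less than $\rho$. So it never leaves the ball, and it converges.

By Gronwall's inequality, $\be[u_{\theta(t)}]\to\be(t)$ for each $t$ as $M\to\infty$. The exponential bound and dominated convergence then give $\int_0^\infty\|\partial_tu_{\theta(t)}-\partial_tu_t\|_{C^2(I)}\,dt\to0$. Both functions vanish at $t=0$, which completes the proof. \qed

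\end{document}
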